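\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\spa}{\operatorname{sp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Sharp Bounds for Sparsifying the Fisher Discriminant by Oracle and Sample Rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse linear discriminant analysis needs coordinates in which the Fisher direction is nearly sparse. Hao, Dong and Fan showed that the eigenvectors of a total covariance matrix supply such coordinates when the within-class covariance has a few well separated spikes above a narrow bulk. Their theorem concerns the population rotation. We prove a stronger inequality that holds for every covariance matrix, involves no eigengap, and depends linearly on the width of the bulk instead of on its square root. It gives the exact worst-case length of the dense part of the rotated direction, and the worst-case $\ell_1/\ell_2$ ratio to within $1/(2\sqrt k)$ when there are $k$ spikes. We then prove a finite-sample counterpart for the rotation computed from the data. It allows the dimension to exceed the sample size and the spikes to be arbitrarily weak or strong. A lower bound over all data-dependent rotations shows that the sample rotation is minimax rate optimal for a fixed number of spikes, provided the bulk carries at least half of the signal.
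\end{abstract}

\section{Introduction}

Suppose that an observation $X\in\mathbb R^p$ is equally likely to come from $N(\mu_1,\Sigma)$ or $N(\mu_2,\Sigma)$, where $\Sigma$ is positive definite and $\delta=\mu_1-\mu_2\ne0$. The Bayes classifier is Fisher's rule, which selects the first class when
\[
\{X-(\mu_1+\mu_2)/2\}^\top\beta\ge0,\qquad \beta=\Sigma^{-1}\delta .
\]
Its error is $\Phi(-\sqrt\gamma/2)$ with $\gamma=\delta^\top\Sigma^{-1}\delta$. The plug-in version of this rule breaks down in high dimensions \citep{BL}. Sparse versions of linear discriminant analysis (LDA), such as those of \citet{CL} and \citet{FFT}, remain effective when $\beta$ is nearly sparse. We measure the sparsity of a vector $v\neq0$ by
\[
\spa(v)=\|v\|_1/\|v\|_2\in[1,\sqrt p].
\]

Sparsity depends on the coordinates. \citet{HDF} proposed to use the coordinates given by an orthogonal matrix $U$ of eigenvectors of
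\[
T=\Sigma+\rho\delta\delta^\top,\qquad\rho>0.
\]
Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$. They proved that $U^\top\beta$ has at most $k+1$ nonzero entries in the spiked model $\lambda_k>\lambda_{k+1}=\lambda_p$. Their main theorem treats the quasi-spiked model
\begin{equation}\label{quasi}
\lambda_k\ge\lambda_{k+1}+d,\qquad \lambda_{k+1}-\lambda_p\le\epsilon,\qquad d,\epsilon>0.
\end{equation}
Let $\delta_2$ be the part of $\delta$ orthogonal to the $k$ leading eigenvectors of $\Sigma$, and put $\tilde d=d\rho\|\delta_2\|_2^2/(d+\rho\|\delta\|_2^2)$. The theorem states that, if $\epsilon<\tilde d/2$, then
\begin{equation}\label{old}
\spa(U^\top\beta)\le\sqrt{k+1}+\sqrt{p-k-1}\;\frac{\lambda_p+\epsilon}{\lambda_p}
\left(\frac{\epsilon}{\lambda_p}+\sqrt{\frac{\epsilon}{\tilde d-2\epsilon}}\right).
\end{equation}

\citet{NHD} extended the exactly spiked case to several classes, again for the population rotation. \citet{V} studied a related projection, onto the mean difference and the leading eigenvectors of the within-class covariance, and compared it with other projections through Chernoff information. \citet{BW} and \citet{CT} analysed classifiers built on sample principal components, the former in latent factor models and the latter when the whitened mean difference is sparse. Chen and Tang also point out that the theory of \citet{HDF} leaves the estimation error of the rotation untreated. We know of no improvement of (\ref{old}), no result on its sharpness, and no sparsity bound for the sample rotation.

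This paper supplies all three. First, we replace (\ref{old}) by an inequality that needs no assumption on $\Sigma$ or $\delta$. Under (\ref{quasi}) it turns $\{\epsilon/(\tilde d-2\epsilon)\}^{1/2}$ into $\epsilon/\tilde d$ and removes the restriction $\epsilon<\tilde d/2$. Second, we show that the inequality is sharp, including its constant. Third, we bound the sparsity after the sample rotation, and we determine how many observations any method needs to learn a rotation with sparsity $O(\sqrt k)$.

The proof of (\ref{old}) compares two eigenspaces, and this is where the gap $d$ enters. We follow only the vector $\beta$, which can stay close to the leading eigenspace even when that eigenspace is unstable. Our tools are classical: interlacing, the eigenvector equation of a rank-one update \citep{BNS}, and the device of shifting a spectral interval to its midpoint \citep{DK}. Gap-free bounds of a different kind are familiar in numerical principal component analysis; see \citet{AL}.

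Section 2 treats the oracle rotation and Section 3 the sample rotation. Section 4 evaluates the bounds in two examples. The proofs are in the appendix. From now on $\|\cdot\|$ denotes the Euclidean or spectral norm, $\sigma_r(\cdot)$ is the $r$th largest singular value, and $e_j$ is the $j$th coordinate vector. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{The oracle rotation and its worst case}

Fix any integer $0\le k\le p-2$ and orthonormal eigenvectors $\xi_1,\dots,\xi_p$ of $\Sigma$ corresponding to $\lambda_1,\dots,\lambda_p$. Let $W_1$ be the span of $\xi_1,\dots,\xi_k$ and let $W_2=W_1^\perp$. For a vector $v$, write $v=v_1+v_2$ with $v_m\in W_m$. The signal splits as $\gamma=\gamma_1+\gamma_2$, where $\gamma_m=\delta_m^\top\Sigma^{-1}\delta_m$.

Order the columns of $U$ by the eigenvalues $\eta_1\ge\dots\ge\eta_p$ of $T$. Write $U=(U_1\ U_2)$, where $U_1$ has $k+1$ columns. The relative length of the dense part of $U^\top\beta$ is
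\[
s=\|U_2^\top\beta\|/\|\beta\|.
\]
It is governed by the number
\[
t=\left(\frac1{\lambda_p}-\frac1{\lambda_{k+1}}\right)\frac{\gamma+1/\rho}{\|\beta_2\|^2},
\]
with $t=\infty$ if $\beta_2=0$. To interpret $t$, put
\[
\kappa=\frac{\lambda_{k+1}-\lambda_p}{\lambda_p},\qquad h=\gamma_1+\frac1\rho ,
\]
so that $\kappa$ is the relative width of the bulk. Since $\lambda_p\|\beta_2\|^2\le\gamma_2\le\lambda_{k+1}\|\beta_2\|^2$, we have, for $\gamma_2>0$,
\begin{equation}\label{tk}
t\le\kappa\,(1+h/\gamma_2)\le(1+\kappa)\,t .
\end{equation}
Finally, let $\varphi(t)=t/(2-t)$ for $t\le1$ and $\varphi(t)=1$ for $t>1$, and let
\[
M_m(s)=\max_{0\le y\le s}\left\{\sqrt{m(1-y^2)}+y\sqrt{p-m}\right\}.
\]

\begin{theorem}\label{main}
For every positive definite $\Sigma$, every $\delta\neq0$ and every $\rho>0$,
\[
s\le s_*:=\min\left\{\varphi(t),\ \|\beta_2\|/\|\beta\|\right\}.
\]
Consequently,
\[
\spa(U^\top\beta)\le M_{k+1}(s_*)\le\sqrt{k+1}+s_*\sqrt{p-k-1}.
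\]
\end{theorem}

The theorem allows $\lambda_k=\lambda_{k+1}$ and any choice of eigenvectors. Since $U$ does not depend on $k$, the bound may be minimized over $k$. If $\delta$ approaches a nonzero vector of $W_1$, the bound tends to $\sqrt{k+1}$, whereas (\ref{old}) diverges and then ceases to apply. A direct comparison is given next.

\begin{corollary}\label{cor}
If (\ref{quasi}) holds and $\delta_2\ne0$, then
\[
\spa(U^\top\beta)\le\sqrt{k+1}+\sqrt{p-k-1}\;
\varphi\left(\frac\epsilon{\lambda_p}+\frac{\lambda_p+\epsilon}{\lambda_p}\,\frac{\epsilon}{\tilde d}\right).
\]
In particular, $\spa(U^\top\beta)=O(\sqrt k)$ if $\epsilon/\lambda_p$ and $\epsilon/\tilde d$ are $O(\sqrt{k/p})$.
\end{corollary}

Because $\varphi(t)\le t$, this bound is strictly smaller than (\ref{old}) whenever the latter applies. To reach $O(\sqrt k)$, the bound (\ref{old}) needs $\epsilon/\tilde d=O(k/p)$.

\begin{theorem}\label{sharp}
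Fix $1\le k\le p-2$ and $\rho>0$.

(a) Let $0<t_0\le1$. Taking suprema over all $(\Sigma,\delta,U)$ with $\lambda_k>\lambda_{k+1}$ and $t\le t_0$, we have
\[
\sup s=\frac{t_0}{2-t_0},\qquad
M_k\{\varphi(t_0)\}\le\sup\spa(U^\top\beta)\le M_{k+1}\{\varphi(t_0)\}.
\]
The two ends of the second statement differ by at most $1/(2\sqrt k)$.

(b) For any prescribed $\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}>\lambda_p>0$ and $\gamma>0$, there is a triple $(\Sigma,\delta,U)$ with these values and with $\delta\in W_2$ for which
\[
\spa(U^\top\beta)\ge\frac{\sqrt{p-k-1}}6\,\min\left\{1,\ \kappa+\frac{\kappa}{\rho\gamma}\right\}.
\]

The examples in both parts are limits of models in which $T$ has distinct eigenvalues, so that $U$ is unique up to signs.
\end{theorem}

Part (b) shows that a large gap does not improve the order of the bound. Take $\epsilon=\lambda_{k+1}-\lambda_p$ and $d\ge\rho\|\delta\|^2$ there. Then $\epsilon/\lambda_p=\kappa$ and $\epsilon/\tilde d\le2\kappa/(\rho\gamma)$. Hence, when $k=o(p)$, neither order condition in Corollary \ref{cor} can be relaxed.

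A linear, gap-free bound is also available for several classes and several clusters of eigenvalues. For the next theorem only, let $T=\Sigma+B$, where $B\succeq0$ is a weighted between-class covariance matrix of rank $r\geq1$. The matrix $G=\Sigma^{-1}-T^{-1}=\Sigma^{-1}BT^{-1}$ is positive semidefinite, and its range is the space of discriminant directions. For a block $J$ of consecutive indices, let $\Pi_J$ be the projection onto the span of $\{\xi_j\}_{j\in J}$, and let $w_J=\max_{i,j\in J}(\lambda_i^{-1}-\lambda_j^{-1})$. Let $V_J$ consist of the columns of $U$ indexed by $J$, except for the first $r$ of them.

\begin{theorem}\label{multi}
Let $\beta\ne0$ be in the range of $G$ and let $|J|>r$. Then $\|V_J^\top\beta\|\le s_J\|\beta\|$, where $s_J=w_J/\sigma_r(\Pi_JG)$ is read as $\infty$ if the denominator vanishes. If $p\in J$, one may also take $s_J=\{w_J/\sigma_r(G)\}^{1/2}$. For every partition of $\{1,\dots,p\}$ into $\ell$ blocks,
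\[
\spa(U^\top\beta)\le\sqrt{r\ell}+\sum_{J:\,|J|>r}s_J\sqrt{|J|-r}.
\]
\end{theorem}

The case $J=\{k+1,\dots,p\}$, $w_J=0$ is Theorem 1 of \citet{NHD}. Theorem \ref{multi} extends it to bulks of positive width, and permits outlying eigenvalues below the bulk as well as above it.

\section{The sample rotation}

We return to two classes, with independent samples of sizes $n_1$ and $n_2$, and put $n=\min(n_1,n_2)\ge2$. Let $\hat\delta$ be the difference of the sample means, and let $\hat\Sigma$ be the pooled covariance with divisor $n_1+n_2-2$. Another divisor would only rescale $\rho$. The first stage of the rotate-and-solve procedure of \citet{HDF} computes the ordered eigenvectors $\hat U=(\hat U_1\ \hat U_2)$ of
\[
\hat T=\hat\Sigma+\rho\hat\delta\hat\delta^\top .
\]
Here $\hat U_1$ has $k+1$ columns. Put $\hat s=\|\hat U_2^\top\beta\|/\|\beta\|$, where $\beta$ is still the true direction. By the Cauchy--Schwarz inequality,
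\begin{equation}\label{cs}
\spa(\hat U^\top\beta)\le\sqrt{k+1}+\hat s\sqrt{p-k-1}.
\end{equation}

\begin{theorem}\label{sample}
Let $x>0$ satisfy $k+x\le n/12$. Put $\zeta=(p+x)/n$ and $a=\kappa+\sqrt\zeta$. For every $\Sigma$ and $\delta\neq0$, with probability at least $1-6e^{-x}$, the following holds for all $\rho>0$ simultaneously:
\begin{equation}\label{s1}
\hat s\le C\kappa+\frac{C}{\sqrt{\lambda_p}\,\|\beta\|}
\left\{\sqrt{\zeta(1+h)}+\frac{ah}{\sqrt{\gamma_2+ah}}\right\}.
\end{equation}
In particular, if $\gamma_2>0$, then on the same event
\begin{equation}\label{s2}
\hat s\le Ct+C\sqrt{\frac{p+x}n}\left(\sqrt{\frac{1+h}{\gamma_2}}+\frac h{\gamma_2}\right).
\end{equation}
\end{theorem}

The first term of (\ref{s2}) is of the order of the oracle bound, and the second is the cost of estimation. The theorem restricts neither $\lambda_1$, nor $\lambda_k-\lambda_{k+1}$, nor $p/n$. It therefore covers spikes too weak for their eigenvectors to be estimated. Since the event does not depend on $\rho$, the bound also holds when $\rho$ is chosen by cross-validation on the same data.

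We next ask whether a different rotation could do better. For $\Gamma_1\ge0$ and $\Gamma_2>0$, let $\Theta$ be the set of models with
\[
\lambda_k>\lambda_{k+1}=\lambda_p,\qquad\gamma_1\le\Gamma_1,\qquad\gamma_2\ge\Gamma_2,
\]
and put
\[
\psi=\min\left\{1,\ \sqrt{\frac{p(1+\Gamma_1)}{n\Gamma_2}}\right\}.
\]
We also consider a rotation $\check U$ that completes the projection of \citet{V}. It is any orthogonal matrix whose first $k+1$ columns span a space containing $\hat\delta$ and the $k$ leading eigenvectors of $\hat\Sigma$. Unlike $\hat U$, it requires $k$ to be known.

\begin{theorem}\label{minimax}
Let $n_1=n_2=n$, $p\ge4$ and $1\le k\le p/2$.

(a) Every orthogonal matrix $\hat V$ computed from the data satisfies
\[
\sup_\Theta\E\spa(\hat V^\top\beta)\ge c\,\psi\sqrt p .
\]

(b) If $k+\log p\le n/12$, $\Gamma_1\le\Gamma_2$ and $2\rho\ge\max(1,1/\Gamma_2)$, then
\[
\sup_\Theta\E\spa(\hat U^\top\beta)\le\sqrt{k+1}+C\psi\sqrt p+6/\sqrt p .
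\]

(c) If $k+\log p\le n/12$, the bound in (b) holds for $\check U$ for all $\Gamma_1$ and $\Gamma_2$.
\end{theorem}

Recall that $\spa\ge1$. For fixed $k$ and $k+\log p\le n/12$, the minimax sparsity is therefore of order $1+\psi\sqrt p$, and $\hat U$ attains it under the conditions of (b). When $\Gamma_2\ge1$, these conditions admit the default $\rho=1/2$ of \citet{HDF}. For growing $k$, parts (a) and (b) give the following.

\begin{corollary}
Consider a sequence of problems with $k=o(p)$ satisfying the conditions of Theorem \ref{minimax}(b). Some data-dependent rotation has worst-case expected sparsity $O(\sqrt k)$ over $\Theta$ if and only if
\[
p^2(1+\Gamma_1)=O(kn\Gamma_2),
\]
and in that case $\hat U$ is such a rotation.
\end{corollary}

{\bf Remark 1} (Dimension reduction). If only the features $V^\top X$ are kept, the Bayes error is $\Phi(-\sqrt{\gamma(V)}/2)$, where $\gamma(V)=\delta^\top V(V^\top\Sigma V)^{-1}V^\top\delta$. We have
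\begin{equation}\label{info}
\gamma(U_1)\ge\gamma\{1-(1+\kappa)s^2\},\qquad
\gamma(\hat U_1)\ge\gamma\{1-C(1+\zeta)\hat s^2\}.
\end{equation}
The second inequality holds on the event of Theorem \ref{sample} when $\kappa\le1$. The corresponding oracle bound in Theorem 3 of \citet{HDF} is at most $\|\delta\|^2/\lambda_1$, so it deteriorates as the spikes grow. Note that (\ref{info}) concerns the information kept by the rotation. We do not analyse the classifier fitted in the second stage.

\medskip
{\bf Remark 2} (The term $h/\gamma_2$). The last term of (\ref{s2}) cannot be deleted. Take $\Sigma=I$ and $k=0$, so that $h/\gamma_2=1/(\rho\gamma)$. If $n_1=n_2$ and $2\le p\le n\min(1,\gamma)/300$, then with probability at least $1/2$,
\begin{equation}\label{need}
\hat s\ge c\min\left\{1,\ \sqrt{p/n}\,/(\rho\gamma)\right\}.
\end{equation}

\section{Examples}

{\bf Example 1} (A narrow bulk). Let $p=10^4$, $k=3$, $\lambda_4=1.01$, $\lambda_p=1$ and $\rho=1/2$. Let $\delta\in W_2$ with $\|\delta\|^2=4$. By (\ref{tk}), $t\le0.01505$. Evaluating the two bounds on $\spa(U^\top\beta)$ gives the following values.
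\begin{center}
\begin{tabular}{l|ccc}
\hline
 & $d=0.02$ & $d=0.1$ & $d\to\infty$\\ \hline
Bound (\ref{old}) & not applicable & 39.8 & 10.2\\
Theorem \ref{main} & 2.76 & 2.76 & 2.76\\ \hline
\end{tabular}
\end{center}
If $p\to\infty$ with $\lambda_4=1+p^{-1/2}$ and $d$ fixed, then (\ref{old}) grows like $p^{1/4}$, while the new bound stays bounded.

\medskip
{\bf Example 2} (Equal correlations). One simulation design of \citet{HDF} has unit variances and all correlations equal to $1/2$. Half of the entries of $\delta$ equal $b$, and the others are zero. Suppose that $\sqrt{2/p}\le b\le1$. The entries of $\beta$ are $\pm b+b/(p+1)$, so $\spa(\beta)\sim\sqrt p$. Here $k=1$, $\gamma_1\le1/2$ and $\gamma_2=b^2p/2$. For $\rho=1/2$ and $n_1=n_2\ge12(1+\log p)$, Theorem \ref{minimax}(b) gives
\[
\E\spa(\hat U^\top\beta)\le C\left(1+b^{-1}\sqrt{p/n}\right).
\]
For fixed $b$ and $p=O(n)$, the sample rotation thus turns an almost maximally dense direction into one of bounded sparsity.

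\section{Appendix}

We use the following form of Weyl's interlacing inequalities.

\begin{lemma}[\citealp{W}]\label{weyl}
If $T-\Sigma$ is positive semidefinite of rank $r$, then $\lambda_j\le\eta_j\le\lambda_{j-r}$ for $r<j\le p$.
\end{lemma}

{\bf Proof of Theorem \ref{main}}. Put $w=\lambda_p^{-1}-\lambda_{k+1}^{-1}$ and $\tau=(\gamma+1/\rho)^{-1}$, so that $t=w/(\tau\|\beta_2\|^2)$. Define $A=\lambda_p^{-1}I-\Sigma^{-1}$ and $N=\lambda_p^{-1}I-T^{-1}$. The Sherman--Morrison formula gives
\[
N=A+\tau\beta\beta^\top .
\]
The spaces $W_1$ and $W_2$ are invariant under $A$, with $A\succeq wI$ on $W_1$ and $0\preceq A\preceq wI$ on $W_2$. The $j$th column $u^{(j)}$ of $U$ is an eigenvector of $N$ with eigenvalue $\omega_j=\lambda_p^{-1}-\eta_j^{-1}$. By Lemma \ref{weyl}, $0\le\omega_j\le w$ for $j\ge k+2$.

Let $c_j=\beta^\top u^{(j)}$. For $j\ge k+2$, take the inner product of $(N-\omega_jI)u^{(j)}=0$ with $u^{(j)}_1$. This yields
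\[
\tau c_j\,\beta_1^\top u^{(j)}=-u_1^{(j)\top}(A-\omega_jI)u_1^{(j)}\le0 .
\]
Since $\beta_2=\beta-\beta_1$, it follows that
\begin{equation}\label{sign}
c_j\,\beta_2^\top u^{(j)}\ge c_j^2\ge0,\qquad j\ge k+2 .
\end{equation}
Let $y=\sum_{j\ge k+2}c_ju^{(j)}$, so that $\|y\|=s\|\beta\|$ and $\beta^\top y=\|y\|^2$. We may assume $y\ne0$. Summing (\ref{sign}) gives $\|y\|^2\le\beta_2^\top y$, and hence $\|y\|\le\|\beta_2\|$.

Next, by (\ref{sign}) and $\omega_j\le w$,
\[
\beta_2^\top\Big(N-\frac w2I\Big)y=\sum_{j\ge k+2}\Big(\omega_j-\frac w2\Big)c_j\,\beta_2^\top u^{(j)}
\le\frac w2\,\beta_2^\top y=\frac w2\big(\|y\|^2-\beta_1^\top y_1\big).
\]
On $W_2$ the matrix $A-(w/2)I$ has norm at most $w/2$, so
\[
-\beta_2^\top\Big(A-\frac w2I\Big)y\le\frac w2\|\beta_2\|\,\|y_2\|.
\]
The left sides of these two inequalities add up to $\beta_2^\top(N-A)y=\tau\|\beta_2\|^2\|y\|^2$. Therefore
\[
\tau\|\beta_2\|^2\|y\|^2\le\frac w2\big(\|y\|^2+\|\beta_1\|\|y_1\|+\|\beta_2\|\|y_2\|\big)
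\le\frac w2\big(\|y\|^2+\|\beta\|\|y\|\big).
\]
This says that $2s\le t(s+1)$. Together with $s\le1$, it gives $s\le\varphi(t)$.

Finally, the Cauchy--Schwarz inequality for $U_1^\top\beta$ and for $U_2^\top\beta$ gives
\[
\spa(U^\top\beta)\le\sqrt{(k+1)(1-s^2)}+s\sqrt{p-k-1}\le M_{k+1}(s_*).
\]
\done

{\bf Proof of Corollary \ref{cor}}. Since $\lambda_k\ge d$, we have $h\le1/\rho+\|\delta\|^2/d=\|\delta_2\|^2/\tilde d$. Also $\gamma_2\ge\|\delta_2\|^2/(\lambda_p+\epsilon)$ and $\kappa\le\epsilon/\lambda_p$. Insert these bounds in (\ref{tk}) and apply Theorem \ref{main}. \done

{\bf Proof of Theorem \ref{sharp}}. We keep the notation of the proof of Theorem \ref{main}. Within an eigenspace of dimension $m$, a basis can be chosen in which a given vector has $m$ equal coordinates. We call such a basis flat.

{\bf Part (a).} The upper bounds are those of Theorem \ref{main}. For the lower bounds, fix $0<t'<t_0$ and put
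\[
A=\diag\big((2/t')I_{k-1},\,2,\,I_{p-k-1},\,0\big),\qquad
v=\sqrt{1-t'}\,e_k+e_p,\qquad N=A+vv^\top/t'.
\]
We first show that these matrices come from a model. Take $L>\|N\|$, $\Sigma=(LI-A)^{-1}$ and $\delta=\alpha\Sigma v$. Then $\lambda_p^{-1}=L$, $\beta=\alpha v$, and
\[
\tau\beta\beta^\top=\frac{\alpha^2}{\alpha^2v^\top\Sigma v+1/\rho}\,vv^\top .
\]
As $\alpha$ runs over $(0,\infty)$, the coefficient runs over $(0,1/v^\top\Sigma v)$. This interval contains $1/t'$, because $\Sigma^{-1}-vv^\top/t'=LI-N\succ0$. Choose $\alpha$ accordingly. In the resulting model $\lambda_k>\lambda_{k+1}$, $w=1$ and $t=t'$.

The vector $u=(e_p-\sqrt{1-t'}\,e_k)/\sqrt{2-t'}$ satisfies $Nu=u$. On the span of $e_k$ and $e_p$ the trace of $N$ is $1+2/t'$. Thus $N$ has the eigenvalue $2/t'$ with multiplicity $k$ and the eigenvalue $1$ with multiplicity $p-k$. The projection of $\beta/\|\beta\|$ on the latter eigenspace has length $u^\top v/\|v\|=t'/(2-t')$.

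Taking $u$ as the last column of $U$ gives $s=\varphi(t')$. Taking flat bases in both eigenspaces gives
\[
\spa(U^\top\beta)=\sqrt{k\{1-\varphi(t')^2\}}+\varphi(t')\sqrt{p-k}.
\]
Now take suprema over $t'$. The last assertion follows from $M_{k+1}-M_k\le\sqrt{k+1}-\sqrt k$.

{\bf Part (b).} Take $\Sigma$ diagonal, and take $\beta$ proportional to $e_{k+1}+e_p$, scaled to give the prescribed $\gamma$. Then $\gamma/\|\beta\|^2=(\lambda_{k+1}+\lambda_p)/2$, so $t\ge\kappa\{1+1/(\rho\gamma)\}/2$. In the basis $(e_{k+1}\pm e_p)/\sqrt2$ of the span of $e_{k+1}$ and $e_p$, the matrix $N$ is
\[
w\begin{pmatrix}1/2+1/t&1/2\\1/2&1/2\end{pmatrix}.
\]
Its leading eigenvector makes an angle $\phi\in(0,\pi/4)$ with $\beta$, where $\tan2\phi=t$. Its smaller eigenvalue $\omega$ lies in $[0,w]$. Choose the remaining eigenvalues of $\Sigma$ so that $A_{jj}=\omega$ for $k+2\le j\le p-1$. Then $\omega$ is an eigenvalue of $N$ of multiplicity $p-k-1$, and a flat basis gives $\spa(U^\top\beta)\ge\sqrt{p-k-1}\sin\phi$. It remains to note that
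\[
\sin\phi\ge\frac{\sin2\phi}2=\frac t{2\sqrt{1+t^2}}\ge\frac{\min(1,t)}3 .
\]

{\bf Distinct eigenvalues.} In any of these examples, add $\sigma U\diag(p,p-1,\dots,1)U^\top$ to $\Sigma$, with $\sigma>0$. The new $T$ has distinct eigenvalues and the same ordered eigenvectors $U$. As $\sigma\downarrow0$, the vector $\beta$ and the eigenvalues of $\Sigma$ converge to their original values. So does $t$, because $\lambda_k>\lambda_{k+1}$. \done

{\bf Proof of Theorem \ref{multi}}. Write $V=V_J$ and $TV=VD$ with $D$ diagonal. By Lemma \ref{weyl}, the diagonal entries of $D^{-1}$ lie in the smallest interval containing $\{\lambda_j^{-1}\}_{j\in J}$. If $m$ is the midpoint of that interval, then
\[
\Pi_JGV=\Pi_J(\Sigma^{-1}-mI)V-\Pi_JV(D^{-1}-mI),
\]
and each term on the right has norm at most $w_J/2$. Let the $r$ columns of $Q$ be an orthonormal basis of the range of $G$. Since $G=GQQ^\top$,
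\[
\sigma_r(\Pi_JG)\,\|Q^\top V\|\le\|(\Pi_JGQ)(Q^\top V)\|\le w_J .
\]
If $p\in J$, we also have
\[
\sigma_r(G)\,V^\top QQ^\top V\preceq V^\top GV=V^\top\Sigma^{-1}V-D^{-1}\preceq w_JI.
\]
As $\|V^\top\beta\|\le\|Q^\top V\|\|\beta\|$, both choices of $s_J$ are valid. In a partition, at most $r\ell$ columns of $U$ belong to no $V_J$. The Cauchy--Schwarz inequality completes the proof. \done

For two classes $G=\tau\beta\beta^\top$. The second choice of $s_J$, with $J=\{k+1,\dots,p\}$, then gives
\begin{equation}\label{root}
\|U_2^\top\beta\|^2\le(\lambda_p^{-1}-\lambda_{k+1}^{-1})(\gamma+1/\rho).
\end{equation}

The proof of Theorem \ref{sample} is deterministic on the event described in the next lemma. Put $S=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ and $z=\Sigma^{-1/2}(\hat\delta-\delta)$.

\begin{lemma}\label{event}
If $k+x\le n/12$, then with probability at least $1-6e^{-x}$,
\[
\|S-I\|\le4\sqrt\zeta+3\zeta,\qquad\|z\|\le\sqrt{6\zeta},\qquad\|z_1\|\le1,
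\]
and $v^\top Sv\ge\|v\|^2/4$ for all $v\in W_1$.
\end{lemma}

{\bf Proof of Lemma \ref{event}}. Let $Z$ be a $\nu\times m$ matrix of independent standard normal variables. With probability at least $1-2e^{-x}$, every unit vector $v$ satisfies $|\,\|Zv\|-\sqrt\nu\,|\le\sqrt m+\sqrt{2x}$ \citep[Theorem II.13]{DS}. When $m>\nu$, the upper bound follows by transposition and the lower bound is trivial. By Gaussian concentration, a standard normal vector in $\mathbb R^m$ has norm at most $\sqrt m+\sqrt{2x}$ with probability at least $1-e^{-x}$.

Now $S$ is distributed as $Z^\top Z/\nu$ with $m=p$ and $\nu=n_1+n_2-2\ge n$. The vector $z$ has independent centred normal coordinates of equal variance, at most $2/n$. Apply both facts on $\mathbb R^p$ and on $W_1$, and use $\sqrt m+\sqrt{2x}\le\sqrt{3(m+x)}$. \done

{\bf Proof of Theorem \ref{sample}}. The claims are invariant under rescaling of the data, so assume $\lambda_p=1$. If $\kappa>1$, then $t>1/2$ and both claims are trivial. Assume therefore that $\kappa\le1$. Then $\|\beta\|^2\ge\gamma_2/2$, so (\ref{s2}) follows from (\ref{s1}) and (\ref{tk}). With $R=\hat U_2^\top$, it remains to prove that on the event of Lemma \ref{event},
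\begin{equation}\label{goal}
\|R\beta\|\le C\left\{\kappa\|\beta\|+\sqrt{\zeta(1+h)}+ah/\sqrt{\gamma_2+ah}\right\}.
\end{equation}
We shall use $\|\beta_m\|\le\|\Sigma^{1/2}\beta_m\|=\sqrt{\gamma_m}$ and $\|(\Sigma-I)\beta_2\|\le\kappa\|\beta_2\|$. Let $\hat\lambda_j$ and $\hat\eta_j$ be the ordered eigenvalues of $\hat\Sigma$ and $\hat T$. Lemma \ref{weyl} and the Courant--Fischer formula, applied with the subspace $W_2$, give
\begin{equation}\label{eig}
1-\|S-I\|\le\hat\lambda_p\le\hat\eta_j\le\hat\lambda_{k+1}\le(1+\kappa)\|S\|,\qquad j\ge k+2 .
\end{equation}

{\bf Case 1: $\zeta>1/100$.} Here $\|S\|\le C\zeta$. Let $u$ be a unit vector in the range of $\hat U_2$. By (\ref{eig}),
\[
u^\top\hat\Sigma u+\rho(u^\top\hat\delta)^2\le C\zeta .
\]
Also $u_2^\top\hat\Sigma u_2\le2\|S\|\le C\zeta$. Since $\Sigma^{1/2}u_1\in W_1$,
\begin{equation}\label{leak}
\|\Sigma^{1/2}u_1\|^2\le4u_1^\top\hat\Sigma u_1\le8\big(u^\top\hat\Sigma u+u_2^\top\hat\Sigma u_2\big)\le C\zeta .
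\end{equation}
Now decompose
\[
\beta=\hat\delta-\Sigma^{1/2}z-\delta_1+\beta_1-(\Sigma-I)\beta_2 .
\]
The first three terms satisfy
\begin{align*}
|u^\top\hat\delta|&\le C\sqrt{\zeta/\rho},\\
|u^\top\Sigma^{1/2}z|&\le\|\Sigma^{1/2}u_1\|\|z_1\|+\sqrt2\|z\|\le C\sqrt\zeta,\\
|u^\top\delta_1|&\le\|\Sigma^{1/2}u_1\|\sqrt{\gamma_1}\le C\sqrt{\zeta\gamma_1}.
\end{align*}
The fourth has norm at most $\sqrt{\gamma_1}\le10\sqrt{\zeta\gamma_1}$, and the fifth at most $\kappa\|\beta\|$. Taking the supremum over $u$ proves (\ref{goal}).

In the remaining cases $\zeta\le1/100$, so that $\|S-I\|\le5\sqrt\zeta\le1/2$ and $a\le2$. From (\ref{eig}) and $\Sigma\preceq2\hat\Sigma\preceq2\hat T$ we obtain
\begin{equation}\label{small}
\hat\lambda_p^{-1}-\hat\lambda_{k+1}^{-1}\le Ca,\qquad\|R(\hat T-I)\|\le Ca,\qquad\|R\Sigma^{1/2}\|\le C .
\end{equation}

{\bf Case 2: $\zeta\le1/100$ and $\gamma_2\le ah+24\zeta$.} Here $\gamma+1/\rho=\gamma_2+h\le C(h+\zeta)$. Let $\hat\beta=\hat\Sigma^{-1}\hat\delta$ and $\hat\gamma=\hat\delta^\top\hat\beta$. Then
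\[
\hat\beta-\beta=\Sigma^{-1/2}\{(S^{-1}-I)\Sigma^{-1/2}\delta+S^{-1}z\},\qquad
\hat\gamma\le2\|\Sigma^{-1/2}\delta+z\|^2 .
\]
Hence $\|\hat\beta-\beta\|\le C\sqrt{\zeta(1+h)}$ and $\hat\gamma+1/\rho\le C(h+\zeta)$. Applying (\ref{root}) to the pair $(\hat\Sigma,\hat\delta)$ gives $\|R\hat\beta\|^2\le Ca(h+\zeta)$. Thus
\[
\|R\beta\|\le C\big\{\sqrt{ah}+\sqrt{\zeta(1+h)}\big\}.
\]
If $ah\le\zeta$, this is (\ref{goal}). Otherwise $\gamma_2\le25ah$, so $\sqrt{ah}\le Cah/\sqrt{\gamma_2+ah}$, and (\ref{goal}) again follows.

{\bf Case 3: $\zeta\le1/100$ and $\gamma_2>ah+24\zeta$.} For $m=1,2$ we have
\[
|\hat\delta^\top\beta_m-\gamma_m|=|z^\top\Sigma^{1/2}\beta_m|\le\sqrt{6\zeta\gamma_m}.
\]
In particular, $\hat\delta^\top\beta_2\ge\gamma_2/2$. Define
\[
\alpha=\frac{1/\rho+\hat\delta^\top\beta_1}{\hat\delta^\top\beta_2},\qquad v=\alpha\beta_2-\beta_1=(1+\alpha)\beta_2-\beta .
\]
Then $|\alpha|\le C(h+\zeta)/\gamma_2$ and $\rho\hat\delta^\top v=1$. Hence $\hat Tv=\hat\Sigma v+\hat\delta$, which rearranges to
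\[
\beta=(\hat T-I)v-(\hat\Sigma-\Sigma)v-(\hat\delta-\delta)-(1+\alpha)(\Sigma-I)\beta_2 .
\]
Multiply by $R$, and use (\ref{small}) together with $\hat\Sigma-\Sigma=\Sigma^{1/2}(S-I)\Sigma^{1/2}$. The four terms have norms at most
\[
Ca\big(|\alpha|\sqrt{\gamma_2}+\|\beta_1\|\big),\quad
C\sqrt\zeta\big(|\alpha|\sqrt{\gamma_2}+\sqrt{\gamma_1}\big),\quad
C\sqrt\zeta,\quad
\kappa\big(\|\beta\|+|\alpha|\sqrt{\gamma_2}\big).
\]
We have $a\|\beta_1\|\le\kappa\|\beta\|+\sqrt{\zeta\gamma_1}$. Since $\gamma_2>ah+24\zeta$, we also have
\[
a|\alpha|\sqrt{\gamma_2}\le\frac{Ca(h+\zeta)}{\sqrt{\gamma_2}}\le\frac{Cah}{\sqrt{\gamma_2+ah}}+C\sqrt\zeta .
\]
This proves (\ref{goal}). \done

{\bf Proof of Theorem \ref{minimax}}.

{\bf Part (a).} We use the standard reduction to a Bayes risk. The prior moves the spike and the mean difference together, so that their effects on the data partly cancel.

Put $m=p-k\ge p/2$, $b=\sqrt{\Gamma_1/2}$ and $\alpha=b/(4+b^2)$. Let $P$ be the projection onto the last $m$ coordinates. For $\theta$ in the range of $P$ and $L>0$, define
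\[
v=Le_1-\alpha\theta,\qquad
\Sigma=I+vv^\top+\sum_{i=2}^ke_ie_i^\top,\qquad
\mu_1=-\mu_2=(bv+\theta)/2 .
\]
This model has exactly $k$ spikes. With $q=v^\top\theta=-\alpha\|\theta\|^2$, direct calculation gives
\[
\beta=\theta+\frac{b-q}{1+\|v\|^2}\,v,\qquad
\gamma_1=\frac{(b\|v\|^2+q)^2}{\|v\|^2(1+\|v\|^2)},\qquad
\gamma_2=\|\theta\|^2-\frac{q^2}{\|v\|^2}.
\]
Let $K=\{\theta:2\Gamma_2\le\|\theta\|^2\le6\Gamma_2\}$. As $L\to\infty$, these three quantities tend to $\theta$, $\Gamma_1/2$ and $\|\theta\|^2$, uniformly on $K$. If $\Gamma_1=0$, then $\gamma_1=0$ exactly. We can therefore fix $L$ so that, for all $\theta\in K$, the model lies in $\Theta$ and
\[
\big\|\,\beta/\|\beta\|-\theta/\|\theta\|\,\big\|\le p^{-1/2}.
\]
It follows that $\spa(\hat V^\top\beta)\ge\spa(\hat V^\top\theta)-1$ on $K$.

Give $\theta$ the prior $N(0,(4\Gamma_2/m)P)$. Code the classes by $Y_i=\pm1$. The $2n$ observations can be generated as
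\[
X_i=F_iv+Y_i\theta/2+Z_i,\qquad F_i\sim N(Y_ib/2,1),\quad Z_i\sim N\Big(0,I+\sum_{j=2}^ke_je_j^\top\Big),
\]
where $\theta$, the $F_i$ and the $Z_i$ are independent. Then $PX_i=(Y_i/2-\alpha F_i)\theta+PZ_i$, and the other coordinates of $X_i$ do not involve $\theta$. Given all the $X_i$ and $F_i$, the vector $\theta$ is thus normal with covariance $\sigma^2P$, where
\[
\sigma^{-2}=\frac m{4\Gamma_2}+\sum_{i=1}^{2n}(Y_i/2-\alpha F_i)^2 .
\]
Each summand has mean $(1-\alpha b)^2/4+\alpha^2=1/(4+b^2)$. By Jensen's inequality,
\begin{equation}\label{post}
\frac{m\,\E\sigma}{\sqrt{\Gamma_2}}\ge m\left(\frac m4+\frac{2n\Gamma_2}{4+b^2}\right)^{-1/2}\ge c\,\psi\sqrt p .
\end{equation}

The columns $\hat v^{(j)}$ of $\hat V$ are fixed under this conditioning. A normal variable with standard deviation $\varsigma$ has absolute mean at least $\varsigma\sqrt{2/\pi}$. Moreover, $\sum_j\|P\hat v^{(j)}\|\ge\sum_j\|P\hat v^{(j)}\|^2=m$. Therefore
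\[
\E\|\hat V^\top\theta\|_1\ge\sqrt{2/\pi}\;m\,\E\sigma .
\]
Chebyshev's inequality gives $\Pr(\theta\notin K)\le8/m$, whence
\[
\E\big(\|\hat V^\top\theta\|_1\,1_{\theta\notin K}\big)\le\sqrt p\,\big(\E\|\theta\|^2\cdot8/m\big)^{1/2}\le8\sqrt{\Gamma_2}.
\]
Let $\mathcal R$ be the supremum in (a). Combining these bounds with (\ref{post}),
\[
\mathcal R+1\ge\frac{\E\big(\|\hat V^\top\theta\|_1\,1_{\theta\in K}\big)}{\sqrt{6\Gamma_2}}\ge c\,\psi\sqrt p-4 .
\]
Since $\mathcal R\ge1$, we conclude that $6\mathcal R\ge c\,\psi\sqrt p$.

{\bf Part (b).} Apply Theorem \ref{sample} with $x=\log p$. On $\Theta$ we have $t=0$, $h\le\Gamma_1+2$ and $h\le3\gamma_2$. Hence (\ref{s2}) and $\hat s\le1$ give $\hat s\le C\psi$ with probability at least $1-6/p$. Use (\ref{cs}) on this event and $\spa\le\sqrt p$ on its complement.

{\bf Part (c).} Assume $\lambda_p=1$ and work on the same event. Let $R$ be the transpose of the last $p-k-1$ columns of $\check U$. Then $R\hat\delta=0$, and the rows of $R$ lie in the span of the last $p-k$ eigenvectors of $\hat\Sigma$.

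If $\zeta>1/100$, Case 1 above applies with $u^\top\hat\delta=0$ and $\kappa=0$. It gives $\|R\beta\|\le C\sqrt{\zeta(1+\gamma_1)}$. If $\zeta\le1/100$, the bounds on $\hat\lambda_p$ and $\hat\lambda_{k+1}$ in (\ref{eig}) give $\|R(\hat\Sigma-I)\|\le C\sqrt\zeta$ and $\|R\Sigma^{1/2}\|\le C$. The same bound on $\|R\beta\|$ then follows from the identity
\[
\beta=\hat\delta-(\hat\Sigma-I)\beta_1+(\hat\Sigma-\Sigma)\beta_1-(\hat\delta-\delta),
\]
which holds because $\kappa=0$. Since $\|\beta\|^2\ge\Gamma_2$, we finish as in (b). \done

{\bf Proof of (\ref{info})}. By least squares, $\gamma-\gamma(V)$ is the minimum of $(\beta-v)^\top\Sigma(\beta-v)$ over $v$ in the range of $V$. Taking $v=U_1U_1^\top\beta$ and using $\|\beta\|^2\le\gamma/\lambda_p$ gives
\[
\gamma-\gamma(U_1)\le\|U_2^\top\Sigma U_2\|\,s^2\gamma/\lambda_p .
\]
Here $\|U_2^\top\Sigma U_2\|\le\eta_{k+2}\le\lambda_{k+1}$. The same argument applies to $\hat U$, because (\ref{leak}) and (\ref{small}) give $\|\hat U_2^\top\Sigma\hat U_2\|\le C(1+\zeta)\lambda_p$. \done

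{\bf Proof of (\ref{need})}. Let $v=\delta/\|\delta\|$ and $Q=I-vv^\top$. Then
\[
\|Q\hat Tv\|\le\|(\hat T-\hat\eta_1I)v\|\le(\hat\eta_1-\hat\eta_p)\hat s .
\]
Condition on the projections of all observations on $v$. The vectors $Q\hat\Sigma v$ and $Q\hat\delta$ are then independent and centred normal, with covariances $(v^\top\hat\Sigma v)Q/(2n-2)$ and $2Q/n$. Hence $\|Q\hat Tv\|^2$ is at least $v^\top\hat\Sigma v/(2n)$ times a $\chi^2_{p-1}$ variable. That variable exceeds $cp$ with probability at least $3/4$.

Now apply Lemma \ref{event} with $x=4$, so that $\zeta\le3p/n\le\min(1,\gamma)/100$. With probability at least $3/4$, we have $v^\top\hat\Sigma v\ge1/2$ and
\[
\hat\eta_1-\hat\eta_p\le10\sqrt\zeta+\rho\|\hat\delta\|^2\le C\big(\sqrt{p/n}+\rho\gamma\big).
\]
On the intersection of the two events, $\hat s\ge c\sqrt{p/n}\,/(\sqrt{p/n}+\rho\gamma)$. \done

\end{document}
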